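# AN ELEMENTARY CONVERGENCE PROOF FOR VARIATIONAL INEQUALITIES GOVERNED BY NONEXPANSIVE MAPPINGS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $T$ be a nonexpansive mapping on a closed convex subset of a real Hilbert space. Chen, Su and Xu proved that, if the variational inequality for $I-T$ is solvable, then its regularization by a contraction converges in norm, and so does the associated iteration under the usual control conditions. We give a short proof of both results that uses no weak convergence and does not construct the limit in advance. For a constant contraction, a bounded sequence of iterates is shown to be Cauchy by comparison with one of its own subsequences. The general iteration and the regularization are then reduced to this case.

*Mathematics Subject Classification*: 47H09, 47J20, 47J25.

*Key words and phrases*: Variational inequality, Nonexpansive mapping, Halpern iteration, Regularization, Cauchy sequence.

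## 1. Introduction

Let $C$ be a nonempty closed convex subset of a real Hilbert space $H$, and let $T:C\to H$ be nonexpansive. We write $S$ for the set of solutions of the *variational inequality* (VI)

$$q\in C,\qquad \langle (I-T)q,\,x-q\rangle\ge 0,\quad x\in C. \tag{1.1}$$

Fix $\gamma\in(0,1]$ and a contraction $f:C\to H$ with constant $\rho\in[0,1)$, and put

$$V_t=(1-\gamma)I+\gamma[tf+(1-t)T],\qquad 0<t\le 1.$$

With $P_C$ the metric projection onto $C$, Chen, Su and Xu [5] studied the regularized equation

$$z_t=P_CV_tz_t \tag{1.2}$$

and the iteration

$$x_0\in C,\qquad x_{n+1}=P_CV_{t_n}x_n. \tag{1.3}$$

The parameters $t_n\in(0,1]$ are subject to three conditions:

(i) $t_n\to0$;

(ii) $\sum_n t_n=\infty$;

(iii) $\sum_n|t_{n+1}-t_n|<\infty$ or $t_n/t_{n+1}\to1$.

They proved [5, Theorems 3.3 and 4.1] that, if $S\neq\emptyset$, then $z_t$ (as $t\downarrow0$) and $x_n$ converge in norm to the unique solution of

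$$x^*\in S,\qquad \langle (I-f)x^*,\,q-x^*\rangle\ge0,\quad q\in S. \tag{1.4}$$

They also proved that $\|z_t\|\to\infty$ if $S=\emptyset$. These results belong to a line of work going back to Browder [4], Halpern [9] and Wittmann [15] for constant $f$, and to Moudafi [12] and Xu [17] for contractions. In [5], $T$ and $f$ map $C$ into itself; we shall not need this restriction.

The earlier proofs known to us for iterations of this kind first construct a reference point, and then establish an exact or approximate form of

$$\limsup_{n\to\infty}\,\langle f(x^*)-x^*,\,x_n-x^*\rangle\le0. \tag{1.5}$$

This has been done in three ways.

- One obtains $x^*$ from the projection onto $S$, extracts a weakly convergent subsequence of $\{x_n\}$, and places its limit in $S$ by the demiclosedness principle or Minty's lemma. This is the route of [5] and of the textbook proof [3, Theorem 30.1], recently formalized in [1].
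- One first proves that $\{z_t\}$ converges and then compares $x_n$ with $z_t$, with Banach limits [13] or without them [16]. See [11, 6] for quantitative versions.
- One uses approximate projections onto the set of approximate fixed points, as in Kohlenbach's elimination of weak compactness [10]; see also [8].

Our purpose is to show that both the reference point and (1.5) can be dispensed with. Suppose that $f\equiv u$ and that $\{x_n\}$ is bounded. Choose a subsequence $\{y_k\}$ of $\{x_n\}$ such that $\|u-y_k\|^2$ tends to $\ell=\liminf_n\|u-x_n\|^2$. We show that the numbers $a_n=\limsup_k\|x_n-y_k\|^2$ satisfy

$$a_{n+1}\le(1-\gamma t_n)a_n+\gamma t_n\big(\ell-\|u-x_{n+1}\|^2\big).$$

The last bracket has upper limit zero *by the definition of $\ell$*, and this takes the place of (1.5). Hence $a_n\to0$, and $\{x_n\}$ is a Cauchy sequence.

We have not found this argument in the literature. Its closest relative is Halpern's proof [9] of Browder's theorem, which derives the Cauchy property of $\{z_t\}$ from estimates for the monotone quantity $\|u-z_t\|^2$. For the iterates, $\|u-x_n\|$ need not be monotone. The other ingredients are known. The proof that $x_{n+1}-x_n\to0$ is the usual one [15, 16, 5]. Upper limits of distances to a sequence come from Edelstein's asymptotic centers [7]. The reduction of contractions to constant mappings is Suzuki's idea [14], which we use in a form that needs no knowledge of the limit.

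Section 2 contains two short lemmas. Section 3 treats the iteration, and Section 4 deduces the convergence of the regularization from it, so that no second convergence argument is needed. Section 5 recovers the application to minimization. The only outside results used in Sections 2–4 are the basic properties of $P_C$ and Banach's contraction principle.

## 2. Preliminaries

The assumptions on $C$, $T$, $f$ and $\gamma$ made in Section 1 remain in force. Thus $\|Tx-Ty\|\le\|x-y\|$ and $\|f(x)-f(y)\|\le\rho\|x-y\|$ for $x,y\in C$. The projection $P_C$ is nonexpansive, and for $w\in H$ and $x'\in C$,

$$x'=P_Cw\iff\langle x'-w,\,x'-y\rangle\le0\quad\text{for all }y\in C. \tag{2.1}$$

In particular, (1.2) and (1.3) agree with their variational formulations in [5]. We write

$$V_t=\gamma tf+R_t,\qquad R_t=(1-\gamma)I+\gamma(1-t)T.$$

The mapping $R_t$ is Lipschitz with constant $1-\gamma t$. Hence $P_CV_t:C\to C$ is a contraction with constant $1-(1-\rho)\gamma t$, and (1.2) has exactly one solution.

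The first lemma is a standard fact about real sequences (cf. [16]). We include its proof.

**Lemma 2.1.** *Let $a_n,c_n\ge0$, $b_n\in\mathbb R$ and $\lambda_n\in[0,1]$ satisfy $\sum\lambda_n=\infty$, $\sum c_n<\infty$ and*

$$a_{n+1}\le(1-\lambda_n)a_n+\lambda_nb_n+c_n.$$

*Then $\limsup_n a_n\le\limsup_n b_n$.*

*Proof.* Suppose that $b_n\le b$ for all $n\ge N$. By induction,

$$a_n-b\le|a_N-b|\prod_{j=N}^{n-1}(1-\lambda_j)+\sum_{j=N}^{n-1}c_j,\qquad n\ge N.$$

The product tends to $0$, so $\limsup_n a_n\le b+\sum_{j\ge N}c_j$. Let $N\to\infty$, and then let $b$ decrease to $\limsup_n b_n$. ∎

The second lemma estimates one step of the iteration against an arbitrary point $y\in C$, which need not solve (1.1).

**Lemma 2.2.** *Let $x,y\in C$, $u\in H$, $t\in(0,1]$, $\alpha=\gamma t$ and $x'=P_C(\alpha u+R_tx)$. Then*

$$\begin{aligned}\|x'-y\|^2\le{}&(1-\alpha)\|x-y\|^2+\alpha\big(\|u-y\|^2-\|u-x'\|^2\big)\\&+2\gamma(1-t)\langle y-Ty,\,y-x'\rangle.\end{aligned} \tag{2.2}$$

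*Proof.* By (2.1) and the identity $y=\alpha y+R_ty+\gamma(1-t)(y-Ty)$,

$$\begin{aligned}\|x'-y\|^2&\le\langle\alpha u+R_tx-y,\,x'-y\rangle\\&=\alpha\langle u-y,x'-y\rangle+\langle R_tx-R_ty,x'-y\rangle+\gamma(1-t)\langle y-Ty,y-x'\rangle.\end{aligned}$$

Multiply by $2$ and insert

$$\begin{aligned}2\langle u-y,x'-y\rangle&=\|u-y\|^2-\|u-x'\|^2+\|x'-y\|^2,\\2\langle R_tx-R_ty,x'-y\rangle&\le(1-\alpha)\big(\|x-y\|^2+\|x'-y\|^2\big).\end{aligned}$$

Subtracting $\|x'-y\|^2$ from both sides gives (2.2). ∎

If $y=q\in S$, the last term of (2.2) is nonpositive. Taking $u=f(x)$, we obtain for $x\in C$ and $q\in S$

$$\|P_CV_tx-q\|^2\le(1-\gamma t)\|x-q\|^2+\gamma t\big(\|f(x)-q\|^2-\|f(x)-P_CV_tx\|^2\big). \tag{2.3}$$

## 3. Convergence of the Iteration

**Theorem 3.1.** *Let $T:C\to H$ be nonexpansive, $f:C\to H$ a contraction and $\gamma\in(0,1]$. Let $\{x_n\}$ be given by (1.3), where $\{t_n\}\subset(0,1]$ satisfies (i)–(iii). Then $\{x_n\}$ is bounded if and only if $S\ne\emptyset$. In that case the VI (1.4) has a unique solution $x^*$, and $\|x_n-x^*\|\to0$.*

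*Proof.* Put $\alpha_n=\gamma t_n$.

(1°) *If $S\ne\emptyset$, then $\{x_n\}$ is bounded.* Let $q\in S$ and $r\ge\|f(q)-q\|/(1-\rho)$, and put $B=\{x\in C:\|x-q\|\le r\}$. For $x\in B$ we have $\|f(x)-q\|\le\rho r+(1-\rho)r=r$. So (2.3) gives

$$P_CV_t(B)\subset B,\qquad 0<t\le1. \tag{3.1}$$

It suffices to take $r$ so large that $x_0\in B$.

From now on we assume only that $\{x_n\}$ is bounded. Then $\{Tx_n\}$ and $\{f(x_n)\}$ are bounded too.

(2°) *The iterates are approximate solutions of (1.1), in the sense that*

$$\limsup_{n\to\infty}\,\langle x_n-Tx_n,\,x_n-z\rangle\le0\quad\text{for each }z\in C. \tag{3.2}$$

Let $M=\sup_n\|f(x_n)-Tx_n\|$. Since $V_s-V_t=\gamma(s-t)(f-T)$, we have

$$\|x_{n+1}-x_n\|\le\big(1-(1-\rho)\alpha_n\big)\|x_n-x_{n-1}\|+M|t_n-t_{n-1}|.$$

By (iii), the last term is summable or is $o(\alpha_n)$. In either case Lemma 2.1 gives $x_{n+1}-x_n\to0$. Together with (i), this shows that

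$$x_{n+1}-V_{t_n}x_n-\gamma(x_n-Tx_n)=x_{n+1}-x_n+\alpha_n\big(Tx_n-f(x_n)\big)\to0.$$

As $\langle x_{n+1}-V_{t_n}x_n,\,x_{n+1}-z\rangle\le0$ by (2.1), we get (3.2).

(3°) *If $f$ is a constant $u$, then $\{x_n\}$ converges.* Choose a subsequence $\{y_k\}$ of $\{x_n\}$ with

$$\lim_{k\to\infty}\|u-y_k\|^2=\ell:=\liminf_{n\to\infty}\|u-x_n\|^2,$$

and put $a_n=\limsup_k\|x_n-y_k\|^2<\infty$. Fix $n$, apply (2.2) with $t=t_n$, $x=x_n$, $x'=x_{n+1}$ and $y=y_k$, and let $k\to\infty$. The last term of (2.2) has nonpositive upper limit, by (3.2) with $z=x_{n+1}$. Therefore

$$a_{n+1}\le(1-\alpha_n)a_n+\alpha_n\big(\ell-\|u-x_{n+1}\|^2\big).$$

Since $\limsup_n(\ell-\|u-x_{n+1}\|^2)=0$, Lemma 2.1 gives $a_n\to0$. By the triangle inequality, $\|x_n-x_m\|\le\sqrt{a_n}+\sqrt{a_m}$. So $\{x_n\}$ is a Cauchy sequence.

(4°) *The sequence $\{x_n\}$ converges for every contraction $f$.* For $v\in C$ put $d(v)=\limsup_n\|x_n-v\|<\infty$. Let $\{w_n\}$ be the sequence (1.3) with $f$ replaced by the constant $f(v)$; that is, $w_0=x_0$ and $w_{n+1}=P_C(\alpha_nf(v)+R_{t_n}w_n)$. Then

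$$\|x_{n+1}-w_{n+1}\|\le(1-\alpha_n)\|x_n-w_n\|+\alpha_n\rho\|x_n-v\|,$$

so $\limsup_n\|x_n-w_n\|\le\rho\,d(v)$ by Lemma 2.1. Thus $\{w_n\}$ is bounded. By (3°) it converges to some $v'\in C$, and $d(v')\le\rho\,d(v)$. As $v$ is arbitrary and $\rho<1$, it follows that $\inf_Cd=0$. Hence

$$\limsup_{m,n\to\infty}\|x_n-x_m\|\le2\inf_Cd=0.$$

(5°) *The limit $x^*$ of $\{x_n\}$ is the unique solution of (1.4).* By (3.2) and continuity, $x^*\in S$. In particular, $S\ne\emptyset$. For $q\in S$, Lemma 2.1 applied to (2.3) with $x=x_n$ and $t=t_n$ gives

$$\|x^*-q\|^2\le\|f(x^*)-q\|^2-\|f(x^*)-x^*\|^2=\|x^*-q\|^2+2\langle(I-f)x^*,\,q-x^*\rangle.$$

This is (1.4). If $p$ also solves (1.4), we test each inequality at the other solution and add, to obtain

$$\|x^*-p\|^2\le\langle f(x^*)-f(p),\,x^*-p\rangle\le\rho\|x^*-p\|^2.$$

Hence $p=x^*$. ∎

**Remark 3.2.** When $S\neq\emptyset$, the limit is also the unique fixed point of the contraction $P_Sf$. This is (2.1) for the set $S$, once $S$ is known to be closed and convex. That familiar fact follows from the theorem. Indeed, take $f\equiv u$ with $u$ in the closed convex hull of $S$. Inequality (1.4) extends to all $q$ in this hull, and $q=u$ gives $u=x^*\in S$.

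The mapping $P_Cf$ in the statement of [5, Theorem 4.1] is a misprint for $P_Sf$. For example, if $C=H=\mathbb R$, $T=0$ and $f\equiv1$, then $S=\{0\}$, whereas the fixed point of $P_Cf$ is $1$.

## 4. Convergence of the Regularization

Halpern [9] deduced the convergence of his iteration from that of the regularized solutions. We go in the opposite direction: if the parameter in (1.3) is held at $t$ for long enough, the iterates come as close to $z_t$ as we wish. The next theorem contains Theorem 3.3 and Corollary 3.4 of [5].

**Theorem 4.1.** *Let $T$, $f$ and $\gamma$ be as in Theorem 3.1, and let $z_t$ solve (1.2) for $0<t<1$. If $S\ne\emptyset$, then $\{z_t\}$ is bounded and converges in norm, as $t\downarrow0$, to the solution $x^*$ of (1.4). If $S=\emptyset$, then $\|z_t\|\to\infty$ as $t\downarrow0$.*

*Proof.* If $S\neq\emptyset$, then by (3.1) the closed bounded set $B$ contains the fixed point $z_t$ of every contraction $P_CV_t$. Both assertions therefore reduce to the following claim: *if $s_0>s_1>\cdots$ is a sequence in $(0,1)$ tending to $0$ and the points $p_k=z_{s_k}$ are bounded, then $S\ne\emptyset$ and $p_k\to x^*$.*

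Run (1.3) from $x_0=p_0$ with parameters chosen as follows. Put $N_1=0$. For $k=1,2,\dots$ in turn, let $t_n=s_k$ for $N_k\le n<N_{k+1}$, where $N_{k+1}$ is so large that

$$(N_{k+1}-N_k)s_k\ge1\qquad\text{and}\qquad\|x_{N_{k+1}}-p_k\|\le1/k. \tag{4.1}$$

This is possible because $P_CV_{s_k}$ is a contraction with fixed point $p_k$. For the same reason,

$$\|x_n-p_k\|\le\|x_{N_k}-p_k\|\le1+\|p_{k-1}-p_k\|,\qquad N_k\le n<N_{k+1},$$

so $\{x_n\}$ is bounded. The sequence $\{t_n\}$ is nonincreasing and tends to $0$, which gives (i) and (iii). Condition (ii) holds by (4.1). By Theorem 3.1, $S\ne\emptyset$ and $x_n\to x^*$. Then $p_k\to x^*$ by (4.1). ∎

## 5. Application to Minimization

Let $\varphi:H\to\mathbb R$ be convex and Fréchet differentiable, with $L$-Lipschitz gradient, where $L>0$. Following [5, Section 5], consider the problem

$$\min_{x\in C}\varphi(x). \tag{5.1}$$

The relevant mappings are $T=I-\lambda\nabla\varphi$ and $f=0$. They need not map $C$ into itself, which is why we allowed values in $H$.

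**Theorem 5.1.** *Let $\varphi$ be as above, suppose that (5.1) has a solution, and let $0<\lambda\le2/L$. Let $\{t_n\}\subset(0,1]$ satisfy (i)–(iii), let $x_0\in C$, and define $z_t$ and $x_n$ by*

$$z_t=P_C\big((1-t)(z_t-\lambda\nabla\varphi(z_t))\big),\qquad x_{n+1}=P_C\big((1-t_n)(x_n-\lambda\nabla\varphi(x_n))\big).$$

*Then $z_t$ (as $t\downarrow0$) and $x_n$ converge in norm to the solution of (5.1) of least norm.*

*Proof.* For such a function $\varphi$, the Baillon–Haddad theorem [2] states that

$$\|\nabla\varphi(x)-\nabla\varphi(y)\|^2\le L\,\langle\nabla\varphi(x)-\nabla\varphi(y),\,x-y\rangle,\qquad x,y\in H.$$

Expanding $\|Tx-Ty\|^2$ then shows that $T=I-\lambda\nabla\varphi$ is nonexpansive. For this $T$, the VI (1.1) is the optimality condition for (5.1), so $S$ is the set of minimizers. Apply Theorems 3.1 and 4.1 with $\gamma=1$ and $f=0$. For every $q\in S$, (1.4) reads $\|x^*\|^2\le\langle x^*,q\rangle$, whence $\|x^*\|^2+\|q-x^*\|^2\le\|q\|^2$. ∎

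## References

1. Y. Bai, Y. Li, J. Yu and J. Liang, Formalization of two fixed-point algorithms in Hilbert spaces, arXiv:2602.17064, 2026.

2. J.-B. Baillon and G. Haddad, Quelques propriétés des opérateurs angle-bornés et $n$-cycliquement monotones, *Israel J. Math.*, **26** (1977), 137–150.

3. H. H. Bauschke and P. L. Combettes, *Convex Analysis and Monotone Operator Theory in Hilbert Spaces*, 2nd ed., Springer, 2017.

4. F. E. Browder, Convergence of approximants to fixed points of nonexpansive nonlinear mappings in Banach spaces, *Arch. Rational Mech. Anal.*, **24** (1967), 82–90.

5. R. Chen, Y. Su and H. K. Xu, Regularization and iteration methods for a class of monotone variational inequalities, *Taiwanese J. Math.*, **13** (2009), 739–752.

6. N. Dumitru and L. Leuştean, Rates of metastability for a generalization of the Halpern iteration, arXiv:2611.27798, 2026.

7. M. Edelstein, The construction of an asymptotic center with a fixed-point property, *Bull. Amer. Math. Soc.*, **78** (1972), 206–208.

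8. F. Ferreira, L. Leuştean and P. Pinto, On the removal of weak compactness arguments in proof mining, *Adv. Math.*, **354** (2019), 106728.

9. B. Halpern, Fixed points of nonexpanding maps, *Bull. Amer. Math. Soc.*, **73** (1967), 957–961.

10. U. Kohlenbach, On quantitative versions of theorems due to F. E. Browder and R. Wittmann, *Adv. Math.*, **226** (2011), 2764–2795.

11. D. Körnlein, Quantitative results for Halpern iterations of nonexpansive mappings, arXiv:1310.6874, 2013.

12. A. Moudafi, Viscosity approximation methods for fixed-points problems, *J. Math. Anal. Appl.*, **241** (2000), 46–55.

13. N. Shioji and W. Takahashi, Strong convergence of approximated sequences for nonexpansive mappings in Banach spaces, *Proc. Amer. Math. Soc.*, **125** (1997), 3641–3645.

14. T. Suzuki, Moudafi's viscosity approximations with Meir–Keeler contractions, *J. Math. Anal. Appl.*, **325** (2007), 342–352.

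15. R. Wittmann, Approximation of fixed points of nonexpansive mappings, *Arch. Math.*, **58** (1992), 486–491.

16. H. K. Xu, Iterative algorithms for nonlinear operators, *J. London Math. Soc.*, **66** (2002), 240–256.

17. H. K. Xu, Viscosity approximation methods for nonexpansive mappings, *J. Math. Anal. Appl.*, **298** (2004), 279–291.
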